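\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\go}{\textsf{go}}
\newcommand{\halt}{\textsf{stop}}

\title{The Exact Number of Baiters for\\ Rational Agreement with Crash Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blockchain can deter a fork by \emph{baiting}, that is, by paying members of the
attacking coalition to betray it. Ranchal-Pedrosa and Gramoli showed that partially
synchronous consensus among $n$ players, of which $k$ are rational and $t$ may crash,
needs baiting when $k+2t\ge n$, and that it then needs more than $(k+2t-n)/2$ baiters.
Later protocols are designed around this number.

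We show that the right number is about twice as large. Call a protocol robust with $m$
baiters if every profitable deviation of a coalition can be profitably betrayed by at
most $m$ of its members. For $k,t\ge1$ and $k+t<n$, such a protocol exists if and only if
\[
  k+2t<n+m \qquad\text{and}\qquad n\ge 2t+2 .
\]
As in the original model, the scheduler has complete information and a successful fork
pays a fixed gain. We assume authenticated channels, ideal signatures, and bounded
payments that need no subsidy, never charge a compliant player, and are settled in every
run without a fork.

If $b$ of the $t$ faults may be Byzantine and $k+b+t<n$, then $k+b+2t<n+m$ is necessary,
and it is sufficient when $n-2t-b-1\ge\min(b+1,k/2)$. In this range the correspondence
between crash and Byzantine robustness extends to protocols that use baiting. We also give
a range in which it fails.
\end{abstract}

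\section{Introduction}
\label{sec:intro}

The participants of a blockchain can profit from breaking its consensus protocol, since a
disagreement lets them spend the same assets twice. The danger is greatest under partial
synchrony~\cite{DLS88}, where a group of correct players cannot tell whether the others
have crashed or are deciding something else behind a slow link.

Ranchal-Pedrosa and Gramoli~\cite{RG21} studied this problem with $t$ crash faults and $k$
rational players who gain from a disagreement. Their impossibility theorem rules out
robust consensus for $k+2t\ge n$, with one exception: the protocol may offer a
\emph{baiting strategy}, which rewards $m$ members of a coalition for exposing the rest.
Their argument requires $m>(k+2t-n)/2$. They also relate $k$ rational and $t$ Byzantine
players to $k+t$ rational and $t$ crash players. In the direction from crash to Byzantine
faults, they either exclude baiting or assume that it carries over.

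These results do not say how far the exception reaches. \emph{For which $n$, $k$ and $t$
does baiting make agreement possible, and how many baiters does it take?}

\paragraph*{Our result}
We answer both questions for crash faults. We call a protocol \emph{$(k,t,m)$-crash-robust}
if, whenever a coalition has a deviation that benefits all its members, some group of at
most $m$ members does strictly better by abandoning that deviation. For $m=0$ this is the
crash-robustness of~\cite{RG21}.

Section~\ref{sec:model} gives the model. It keeps the complete-information scheduler
of~\cite{RG21} and the fixed gain from a disagreement. Channels are authenticated and
signatures are ideal. The model of~\cite{RG21} does not specify payments. We let them be
arbitrary bounded transfers that need no subsidy, never charge a compliant player, and are
settled in every run without a disagreement.

\begin{thm}
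\label{thm:main}
In the model of Section~\ref{sec:model}, let $k,t\ge1$, $m\ge 0$ and $k+t<n$. A
$(k,t,m)$-crash-robust consensus protocol exists if and only if $k+2t<n+m$ and
$n\ge2t+2$.
\end{thm}

The condition $k+t<n$ only says that some player is neither rational nor faulty. The case
$m=0$ gives the threshold of~\cite{RG21}. Beyond it, each baiter compensates for exactly
one more rational player, whereas the earlier bound leaves room for two. For instance, with
$n=100$, $t=33$ and $k=49$, the earlier bound asks for $8$ baiters and the exact number is
$16$. With fewer, no reward is large enough.

We also treat mixed faults. A protocol is \emph{$(k,t,b,m)$-robust} if it gives the same
guarantee when up to $b$ of the $t$ faulty players are Byzantine.

\begin{thm}
\label{thm:mixed}
In the model of Section~\ref{sec:model}, let $k,t\ge1$, $0\le b\le t$, $m\ge0$ and
$k+b+t<n$. A $(k,t,b,m)$-robust consensus protocol exists only if $k+b+2t<n+m$. This
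condition is also sufficient when
\begin{equation}
\label{eq:range}
  n-2t-b-1\ \ge\ \min(b+1,\ k/2).
\end{equation}
\end{thm}

The factor of two comes from the order of events. If a coalition builds two branches at the
same time, it divides its spare votes between them, and the baiters need only stop the
weaker branch. Our coalition first completes one branch while obeying the protocol. A
baiter can stop this branch, but has nobody to expose. All the spare votes are thus kept
for the second branch.

For the matching protocols, the difficulty is that the baiters may be as guilty as the
players they expose, and that the coalition may retaliate by exposing them in turn. Our
main protocol fines only the culprits with the smallest identifiers, so that a baiter who
has exposed enough players below it cannot be hurt by further evidence. A hybrid argument
then finds a group of baiters who all gain.

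\subsection{Related work}
\label{sec:related}

Abraham et al.~\cite{ADGH} introduced $(k,t)$-robustness. Baiting for consensus comes from
the TRAP protocol, first called Huntsman~\cite{TRAP}. In our notation, TRAP takes
$t=\lceil n/3\rceil-1$ and requires $n>\max(\frac32k+3b,\,2(k+b))$. SNARE~\cite{SNARE}
extends it to coalitions below $5n/9$, and to about $73\%$ of the players when $n=5t+1$.
STAKE~\cite{STAKE} treats a repeated game under the assumption $k+b+t<n$, which we share.
TRAP and SNARE prove that more than $(k+b+2t-n)/2$ baiters are needed
\cite[Theorem~3.2]{TRAP}, \cite[Theorem~15]{SNARE}, and all three protocols are designed
for about this many.

Theorem~\ref{thm:mixed} doubles this lower bound. The new bound is attained for all the
parameters of TRAP, and for all $k+b\le4t$ when $n=5t+1$. The comparison is made in the
game of Section~\ref{sec:model}. The three protocols hide their baiters behind encryption,
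which does not hide them from a scheduler with complete information, the one specified
in~\cite{RG21,TRAP}. We claim no lower bound for weaker schedulers, or for the different
payoffs of~\cite{SNARE,STAKE}. Those works also aim to reach a decision after a betrayal,
whereas we use betrayal only as a deterrent.

The closest negative result is due to Srivastava and Gujar~\cite{SG24}, who exhibit a Nash
equilibrium of TRAP that ends in a disagreement. Our attack applies to every protocol and
withstands groups of baiters of the largest possible size. Other limits on incentives
concern withdrawing stake before it is slashed~\cite{BLR24}, censoring the slashing
itself~\cite{CL26}, quorum-based replication~\cite{CoBRA}, and colluders who bind each
other by smart contracts~\cite{Omerta}. Our attack uses no contract.

We borrow several ideas. Discounting a deviation that its own members would abandon is the
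idea of coalition-proofness~\cite{BPW87}, and our definition is a bounded-size variant of
the one-step notions in~\cite{MR96}. The attack refines the partition argument
of~\cite{DLS88}. Forgetting a decision and starting again is known in the accountability
literature as an amnesia attack (see~\cite{Forensics} for attacks across views), and SNARE
discusses sequential attacks on predecisions. Appending signed votes to a black-box
consensus protocol is the method of Civit et al.~\cite{ABC}, and waiting for identical
copies of a growing set is the stable-vector technique of Attiya et al.~\cite{ABDPR}.
STAKE already computes payments from relayed evidence. Leniency for
informers~\cite{Spagnolo} and unequal treatment of identical agents~\cite{Winter} are
familiar in economics.

\subsection{Roadmap}
Section~\ref{sec:model} defines the game. Section~\ref{sec:imp} proves the lower bounds,
and Section~\ref{sec:protocols} gives the protocols that match them.
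Section~\ref{sec:bridge} derives Theorems~\ref{thm:main} and~\ref{thm:mixed} and compares
crash with Byzantine faults. Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:model}

We use the extensive-form game of~\cite{RG21}, with players $N=\{1,\dots,n\}$ and a
\emph{scheduler}. The scheduler repeatedly selects a player and delivers to it some of the
messages in transit to it. That player draws fresh coins and moves: it may send messages
and may decide. Its \emph{local state} consists of its input, its coins, the messages it has
received and its moves. The scheduler has \emph{complete information}: it sees the whole
history, including local states, but not future coins.

The scheduler must respect partial synchrony. Whatever the players do, almost every run must
have a bound $\Delta$, unknown to the players, such that every message is delivered within
$\Delta$ moves and every player is selected at least once in any $\Delta$ consecutive moves.

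\paragraph*{Strategies}
A strategy maps local states to moves. A protocol consists of a joint strategy
$\vec\sigma=(\sigma_1,\dots,\sigma_n)$ and a payment rule, described below.

\paragraph*{Failure model}
At most $t$ players are faulty. Among them, a set $B$ of at most $b$ players is Byzantine
and behaves arbitrarily. The other faulty players follow the protocol until they crash,
after which their moves are empty. A \emph{coalition} is a nonempty set $K$ of at most $k$
rational players, none of them faulty. The players outside $K\cup B$ follow the protocol and
are called \emph{honest}. An honest player that never crashes is \emph{correct}. An
\emph{environment} fixes the inputs, the faulty players and their behavior, and the
strategy of the scheduler. Throughout the paper,
\[
  k,t\ge1,\qquad 0\le b\le t,\qquad k+b+t<n,
\]
and we write $c=n-2t$. Two sets of at least $n-t$ players share at least $c$ members.

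\paragraph*{Cheap talks and cryptography}
Communication and computation are free. Channels are pairwise and authenticated, so a player
cannot send on the channel of another. A player may also send itself a \emph{note}, which is
a message outside the protocol that no other player sees. Signatures are ideal: the
signature of a player that follows the protocol cannot be forged. Deviating players may
share their keys and run any joint computation.

\paragraph*{Consensus}
Inputs are bits. A \emph{disagreement} occurs when two honest players decide differently. A
\emph{consensus protocol} satisfies the following with probability $1$ in every
environment, provided that all rational players follow it: there is no disagreement; every
correct player decides; and if all non-Byzantine players have input $v$, then honest players
decide only $v$.

\paragraph*{Payments}
A player \emph{complies} in a run if, its notes aside, it acts as $\sigma_i$ prescribes for
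as long as it has not crashed. A payment rule assigns to each run without a disagreement a
vector $\pi\in\mathbb R^n$. It is bounded and measurable, and satisfies:
\begin{itemize}
\item[(P1)] $\sum_{i\in N}\pi_i\le0$;
\item[(P2)] $\pi_i\ge0$ for every player $i$ that complies.
\end{itemize}
Thus rewards are financed by fines on deviating players, as in the loss-free rewards
of~\cite{TRAP}. The protocol has \emph{deposit} $L$ if always $\pi_i\ge-L$. Our lower bounds
allow any such rule. In our protocols, $\pi$ is a function of the signed votes that all
correct players eventually hold, so their local accounts converge to it.

\paragraph*{Rational players}
We normalize the value of agreement to $0$ and fix a gain $g>0$ and a loss $\ell\ge0$, both
known to the designer. The payoff of $i\in K$ in a run is
\[
  \begin{cases}
    g & \text{if there is a disagreement,}\\
    \pi_i & \text{if there is none and all correct players decide,}\\
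    \pi_i-\ell & \text{otherwise.}
  \end{cases}
\]
As in~\cite{RG21}, a successful disagreement yields $g$ and cannot be punished afterwards.
The third line says that stalling the protocol does not cancel the payments. Our protocols
rely on this. Our lower bounds do not, since a rule may set $\pi=0$ in such runs.

\paragraph*{Robustness and baiting}
Fix a coalition $K$ and an environment, and let $u_i(\vec\phi_K)$ be the expected payoff of
$i$ when $K$ plays $\vec\phi_K$.

\begin{defn}[Betrayal]
A joint strategy $\vec\phi_K$ is \emph{profitable} if $u_i(\vec\phi_K)>u_i(\vec\sigma_K)$
for all $i\in K$. A nonempty set $S\subseteq K$ \emph{betrays} $\vec\phi_K$ if it has a
joint strategy $\vec\eta_S$ such that
$u_i(\vec\eta_S,\vec\phi_{K\setminus S})>u_i(\vec\phi_K)$ for all $i\in S$. We call the
members of $S$ \emph{baiters}.
\end{defn}

\begin{defn}[$(k,t,b,m)$-robustness]
A consensus protocol is \emph{$(k,t,b,m)$-robust} if, for every coalition and every
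environment, every profitable joint strategy is betrayed by a set of at most $m$ players.
We say \emph{$(k,t,m)$-crash-robust} when $b=0$ and \emph{$(k,t,m)$-Byzantine-robust} when
$b=t$.
\end{defn}

For $m=0$ the definition says that no profitable strategy exists, which is robustness in the
sense of~\cite{RG21}. It weakens as $m$ grows. Some weakening is needed for baiting to have
any effect: by Theorem~\ref{thm:imp} with $m=0$, when $k+b+2t\ge n$ no payment rule removes
all profitable strategies. Note that $\vec\phi_{K\setminus S}$ and the environment may
react to a betrayal, so the baiters must gain in spite of any retaliation.

\section{Impossibility result}
\label{sec:imp}

We first build an attack that leaves a small group of baiters two options: to stop it before
anyone else has misbehaved, or to see it succeed. This step does not involve payoffs.

\begin{lem}
\label{lem:attack}
Let $k+b+2t\ge n+m$. For every consensus protocol $\vec\sigma$, there are a coalition $K$ of
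size $k$, an environment and a joint strategy $\vec\phi_K$ such that each of the following
holds with probability $1$.
\begin{enumerate}
\item[(a)] If $K$ plays $\vec\sigma_K$, then every player complies.
\item[(b)] If $K$ plays $\vec\phi_K$, then there is a disagreement.
\item[(c)] If $K$ plays $(\vec\eta_S,\vec\phi_{K\setminus S})$, for any $S\subseteq K$ with
$|S|\le m$ and any $\vec\eta_S$, then there is a disagreement or every player outside $S$
complies.
\end{enumerate}
\end{lem}

\begin{proof}
Partition $N$ into sets $K$, $B$, $A_0$, $A_1$ of sizes $k$, $b$, $n-t-k-b$ and $t$. The
standing assumption and the hypothesis give
\begin{equation}
\label{eq:sizes}
  |A_0|\ge1\qquad\text{and}\qquad |A_0|+m\le t .
\end{equation}
The players of $A_1$ have input $1$ and all others have input $0$. The set $B$ is Byzantine
and nobody crashes.

\emph{The strategies.} For $i\in K\cup B$, define $\phi_i$ as follows. In its first move,
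$i$ sends itself two notes, \go{} and \halt{}. It runs $\sigma_i$ with input $0$ and hides
the notes from it. If \go{} arrives before \halt{}, then $i$ discards the state of
$\sigma_i$ and restarts it from the initial state with input $1$. The Byzantine players
always play $\phi_i$. A move of $i\in K\cup B$ is \emph{irregular} if it is not the move
that $\phi_i$ prescribes. The scheduler sees local states, so it recognizes an irregular
move as soon as it is made.

\emph{The scheduler.} To \emph{release} the network means to select all players in
round-robin order from then on and to deliver all messages promptly, with each \halt{}
delivered before the corresponding \go{} if both are still undelivered. Before the release
there are up to two phases.
\begin{itemize}
\item \emph{Phase 0.} Select the players of $K\cup B\cup A_0$ in round-robin order, with
$A_0$ last, and deliver all messages among them except the notes. After an irregular move,
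release the network; we say that the run is \emph{aborted}. Otherwise, start Phase~1 as soon
as a player of $A_0$ decides.
\item \emph{Phase 1.} Select the players of $K\cup B\cup A_1$ in round-robin order. Deliver
the notes \go{} and the messages sent among these players during Phase~1, and nothing else.
When a player moves irregularly, \emph{freeze} it: withhold the messages of that move and
stop selecting it. Release the network as soon as a player of $A_1$ decides or more than $m$
players are frozen.
\end{itemize}

\emph{The outcome of each phase.} Let $K$ play any joint strategy. Up to the first irregular
move, and apart from the notes, the players in Phase~0 act as in a round-robin run of
$\vec\sigma$ where all inputs are $0$, nobody deviates, and the $t$ players of $A_1$ crash at
the start. In that run the players of $A_0$ almost surely decide $0$. Hence Phase~0 almost
surely ends, either by an abort or with a decision $0$ in $A_0$.

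Condition now on the history at the start of Phase~1. No player of $A_1$ has moved, and
$\phi_i$ makes each $i\in K\cup B$ restart at its next move. While at most $m$ players are
frozen, the others therefore act as in a round-robin run of $\vec\sigma$ where all inputs are
$1$, nobody deviates, $A_0$ crashes at the start, and each frozen player crashes just before
its irregular move. By~\eqref{eq:sizes}, that run has at most $t$ crashes. For each fixed
choice of the crashing players and of their crash times, the players of $A_1$ decide $1$ for
almost all values of the coins. There are countably many choices, so for almost all values of
the coins this holds for every choice at once. Hence Phase~1 almost surely ends, either with
more than $m$ frozen players or with a decision $1$ in $A_1$.

In particular, the network is almost surely released after finitely many moves, so the
scheduler respects partial synchrony.

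\emph{The three claims.} Under $\vec\sigma_K$, the first member of $K$ to move sends no
notes, so the run is aborted and no player restarts. This gives (a). Under $\vec\phi_K$ no
move is irregular, so a player of $A_0$ decides $0$ and a player of $A_1$ decides $1$. This
gives (b). In (c), only members of $S$ can move irregularly. If the run is aborted, then no
player outside $S$ restarts, and all of them comply. Otherwise a player of $A_0$ decides $0$
and, as at most $m$ players are frozen, a player of $A_1$ decides $1$.
\end{proof}

\begin{thm}
\label{thm:imp}
If $k+b+2t\ge n+m$, then no consensus protocol is $(k,t,b,m)$-robust.
\end{thm}

\begin{proof}
Take $K$, the environment and $\vec\phi_K$ from Lemma~\ref{lem:attack}. Under
$\vec\sigma_K$, consensus is reached and everybody complies, so (P1) and (P2) give $\pi=0$.
Thus $u_i(\vec\sigma_K)=0<g=u_i(\vec\phi_K)$ for all $i\in K$, and $\vec\phi_K$ is
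profitable.

Let a nonempty set $S\subseteq K$ with $|S|\le m$ play any $\vec\eta_S$. In a run with a
disagreement, its total payoff is $|S|g$. In almost every other run, all players outside $S$
comply, so $\sum_{i\in S}\pi_i\le0$ by (P1) and (P2), and the total payoff of $S$ is at most
$0$. The expected total is therefore at most $|S|g$, and some member of $S$ expects at most
$g$. So $S$ does not betray $\vec\phi_K$.
\end{proof}

The proof bounds the total payoff of the baiters, so it would not help them to share their
rewards. The same attack shows that no number of baiters protects a protocol with $n=2t+1$.

\begin{cor}
\label{cor:majority}
If $n\le2t+1$, then no consensus protocol is $(k,t,m)$-crash-robust, for any $m$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:attack} with $(k,b,m)$ replaced by $(1,0,0)$. As above, this gives a
coalition $\{i\}$ with a profitable strategy of value $g$. Only $\{i\}$ could betray it. All
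other players comply whatever $i$ does, so $\pi_i\le0$ and the payoff of $i$ never exceeds
$g$.
\end{proof}

\section{Matching the bound: two baiting protocols}
\label{sec:protocols}

In this section $n>2t+b$. Both protocols start with a \emph{base protocol}, whose outputs we
call \emph{predecisions}. We use the following known fact. If $n>2t+b$, then there is a
partially synchronous protocol in which, with at most $t$ faults of which at most $b$ are
Byzantine and with no other deviation, all correct players output the same bit, and this bit
is $v$ if all non-Byzantine players have input $v$. For $b=0$, and whenever $n>3t$, this is
due to Dwork et al.~\cite{DLS88}. The general case is given by Basilic~\cite{Basilic}, which
tolerates $b$ Byzantine and $q$ benign faults when $n>3b+2q$; take $q=t-b$. We assume nothing
about the base protocol when a coalition deviates.

\subsection{Confirmation stages}

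Both protocols are built from \emph{stages}. A \emph{vote} for $v$ is a signature on $v$ and
the name of the stage. A \emph{certificate} $(v,Q)$ consists of votes for $v$ from all members
of a set $Q$ with $|Q|\ge n-t$. A \emph{confirmation} of $(v,Q)$ is a message, marked as such,
that contains this certificate and is sent by a member of $Q$. It counts only for the player
on whose channel it arrives, so it cannot be delegated by handing over a key.

In a stage, player $i$ applies the following rules, and keeps applying them after it has
produced an output. Sending to all includes sending to oneself.
\begin{enumerate}
\item On entering the stage with a value $v$, which happens at most once, sign a vote for $v$
and send it to all.
\item On first seeing, in any message, a vote of a given player for a given value, send this
vote to all.
\item After entering with $v$, let $Q$ be the current set of players whose votes for $v$ are
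held by $i$. Whenever $|Q|\ge n-t$ and $i$ has not yet confirmed $(v,Q)$, send a confirmation
of $(v,Q)$ to all.
\item The first time that confirmations of one and the same $(v',Q')$ have arrived from $n-t$
members of $Q'$, output $v'$.
\end{enumerate}
By Rule~2, all correct players eventually hold votes from the same players for the same
values. At least one correct player exists, since $k+t<n$.

\begin{lem}
\label{lem:stage}
A stage has the following properties.
\begin{enumerate}
\item[(a)] If no rational player deviates, and all non-Byzantine players that never crash
enter with the same value $v$, then they all output $v$, and no certificate for $1-v$ exists.
\item[(b)] If certificates $(0,Q_0)$ and $(1,Q_1)$ exist, then $Q_0\cap Q_1\subseteq K\cup B$
and $|Q_0\cap Q_1|\ge c$.
\item[(c)] If two honest players output different values, then there are certificates
$(0,Q_0)$ and $(1,Q_1)$ and a set $D\subseteq Q_0\cap Q_1$ with $|D|\ge c$ whose members have
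all sent confirmations of both.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), only faulty players vote for $1-v$, and $t<n-t$. The sets $Q$ of the players in the
statement grow and, by Rule~2, reach a common final value $Q^*$ that contains all these
players. There are at least $n-t$ of them and each confirms $(v,Q^*)$, so Rule~4 eventually
applies. For (b), an honest player votes at most once. For (c), let $D$ be the intersection
of the two sets of $n-t$ senders used in Rule~4.
\end{proof}

\subsection{Fining by rank}
\label{sec:rank}

Assume $n\ge2t+2b+2$, and set
\[
  w=\lfloor c/2\rfloor,\qquad h=w-b\ge1,\qquad \rho=\frac{12n}{h},\qquad
  R=(g+\ell)\,\rho^{\lceil m/h\rceil},\qquad L=\frac{2n}{h}\,R .
\]
For a set $X$ of at least $w$ players, let $x(X)$ be its $w$-th smallest member. If
$X\subseteq X'$, then $x(X')\le x(X)$.

\paragraph*{The protocol}
Each player runs the base protocol, enters a single stage with its predecision, and decides
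the output of that stage. Let $C$ be the set of \emph{culprits}, the players whose votes for
both values eventually reach the correct players. If $|C|<c$, then $\pi=0$. Otherwise the $w$
smallest members of $C$ each pay $L$, and every other player, culprit or not, receives $R$.

Property (P1) holds because $wL\ge2nR$, and (P2) holds because a compliant player is never a
culprit. By Lemma~\ref{lem:stage}(a), this is a consensus protocol. If $K$ follows it, then
$C\subseteq B$ and $b<c$, so $u_i(\vec\sigma_K)=0$ for all $i\in K$.

\paragraph*{The baiting strategy}
Let $m\ge1$, and fix a coalition $K$ and a joint strategy $\vec\phi_K$. Let $P$ consist of the
$\min(m,|K|)$ largest members of $K$. Going down from the largest, cut $P$ into consecutive
nonempty blocks $P_1,\dots,P_J$, each of size $h$ except that the last may be smaller. Then
$J\le\lceil m/h\rceil$. Put $\theta_j=\min P_j$, so that $\theta_1>\dots>\theta_J$.

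For $i\in P_j$, the strategy $\eta_i$ plays $\phi_i$ with one test before each move. It
examines the confirmations that it has sent so far, together with those that $\phi_i$ would
send in this move. If they include two, of $(0,Q_0)$ and $(1,Q_1)$, with
\[
  x(Q_0\cap Q_1)<\theta_j ,
\]
then $i$ \emph{reports}: in place of this move it sends the votes of both certificates to all,
and it stays silent afterwards. A report is not a confirmation. It ensures that
$Q_0\cap Q_1\subseteq C$. Hence, whatever evidence appears later,
\begin{equation}
\label{eq:report}
  \text{if a member of $P_j$ reports, then $|C|\ge c$ and $x(C)<\theta_j$.}
\end{equation}
In that case no member of $P_1\cup\dots\cup P_j$ is fined.

\begin{lem}
\label{lem:block}
Let $k+b+2t<n+m$. If every $i\in P$ plays $\eta_i$, then there is no disagreement.
\end{lem}

\begin{proof}
Suppose there is one. Take $Q_0$, $Q_1$ and $D$ from Lemma~\ref{lem:stage}(c), and let
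$x=x(Q_0\cap Q_1)$. Then $D\subseteq K\cup B$ by Lemma~\ref{lem:stage}(b). A member of a block
$P_j$ with $x<\theta_j$ never sends both confirmations, so $D$ avoids every such block.

We have $|(K\cup B)\setminus P|\le\max(k+b-m,\,b)<c$, so $D$ meets $P$. Thus $x\ge\theta_j$
for some $j$. Take the least such $j$, so that $D$ avoids $P_1,\dots,P_{j-1}$.

At most $w$ members of $D$ are less than or equal to $x$, because $D\subseteq Q_0\cap Q_1$.
So at least $c-w\ge w$ members of $D$ exceed $x$, and at least $w-b=h$ of these are in $K$.
These $h$ players exceed $\theta_j$ and lie in no earlier block, so they lie in
$P_j\setminus\{\theta_j\}$. That set has at most $h-1$ members, a contradiction.
\end{proof}

Lemma~\ref{lem:block} does not show that $P$ betrays the coalition, because a report from a
high block may get a member of a lower block fined. We therefore add the blocks one at a time,
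and stop when the probability of a payment jumps.

\begin{thm}
\label{thm:rank}
If $n\ge2t+2b+2$ and $k+b+2t<n+m$, then the protocol above is $(k,t,b,m)$-robust.
\end{thm}

\begin{proof}
Fix a coalition $K$, an environment and a profitable $\vec\phi_K$. Call a run \emph{settled} if
it has no disagreement and $|C|\ge c$. Under $\vec\phi_K$, let $p$ be the probability of a
disagreement and $\gamma_0$ the probability that the run is settled.

\emph{Step 1: a profitable strategy is rarely settled.} In a settled run, at least $w-b=h$ of
the fined players are in $K$, so the total payoff of $K$ is at most $nR-hL=-nR$. The total is
at most $ng$ after a disagreement, and at most $0$ in the remaining runs. Its expectation is
positive, so
\begin{equation}
\label{eq:gamma0}
  \gamma_0<\frac{g}{R}\,p .
\end{equation}
In particular $p>0$. Lemma~\ref{lem:stage}(b,c) then gives $k+b\ge c$, and so $m\ge1$. Hence
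the blocks are defined and $R\ge2(g+\ell)$. Moreover, \eqref{eq:gamma0} gives
$\gamma_0<p\rho^{-J}$.

\emph{Step 2: the hybrids.} For $0\le j\le J$, let $S_j=P_1\cup\dots\cup P_j$, and let $H_j$
be the run in which each $i\in S_j$ plays $\eta_i$ and each other $i\in K$ plays $\phi_i$. We
define all these runs on one probability space, by using the same coins for the players and
for the environment. Until it reports, $\eta_i$ makes the same moves as $\phi_i$. The other
players and the environment react only to the history. By induction on the moves, for $j'<j$,
\begin{equation}
\label{eq:couple}
  \text{if no member of $S_j\setminus S_{j'}$ reports in $H_j$, then $H_j=H_{j'}$.}
\end{equation}
Let $Z_j$ be the event that $H_j$ is settled, and let $\gamma_j=\Pr[Z_j]$. This agrees with
the definition of $\gamma_0$.

By Lemma~\ref{lem:block}, $H_J$ has no disagreement. If $H_0$ has one, then $H_J\ne H_0$, so
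somebody reports in $H_J$, and $H_J$ is settled by~\eqref{eq:report}. Thus $\gamma_J\ge p$.
Let $j$ be the least index with $\gamma_j\ge p\rho^{\,j-J}$. By Step~1, $j\ge1$. Both
$\gamma_0$ and $\gamma_{j-1}$ are less than $p\rho^{\,j-1-J}$, so
\begin{equation}
\label{eq:jump}
  \gamma_0+\gamma_{j-1}<\frac{2\gamma_j}{\rho}.
\end{equation}

\emph{Step 3: the set $S_j$ betrays.} Fix $i\in S_j$, and let $Y$ be its payoff in $H_j$ minus
its payoff in $H_0$. We claim that, pointwise,
\begin{equation}
\label{eq:pointwise}
  Y\ \ge\ \frac R2\,\mathbf 1[Z_j]-(L+2R)\,\mathbf 1[Z_0\cup Z_{j-1}] .
\end{equation}
All payoffs lie in $[-L-\ell,R]$ and $\ell\le R/2$, so always $Y\ge R/2-(L+2R)$. This proves
the claim on $Z_0\cup Z_{j-1}$. Outside that event, the payoff of $i$ in $H_0$ is at most $g$,
and there are three cases.
\begin{itemize}
\item $H_j$ is settled. Since $H_{j-1}$ is not, \eqref{eq:couple} shows that a member of $P_j$
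reports in $H_j$. By~\eqref{eq:report}, $i$ receives $R$. So $Y\ge R-\ell-g\ge R/2$.
\item $H_j$ has a disagreement. Then $i$ gets $g$ in $H_j$, so $Y\ge0$.
\item $H_j$ has no disagreement and $|C|<c$. Then nobody reports, by~\eqref{eq:report}. So
$H_j=H_0$ and $Y=0$.
\end{itemize}
This proves~\eqref{eq:pointwise}. Since $h\le n/2$, we have $L+2R\le3nR/h=\rho R/4$. Taking
expectations and using~\eqref{eq:jump},
\[
  \mathbb E[Y]\ \ge\ \frac R2\,\gamma_j-\frac{\rho R}{4}\,(\gamma_0+\gamma_{j-1})\ >\ 0 .
\]
So $S_j$ betrays $\vec\phi_K$, and $|S_j|\le m$.
\end{proof}

The deposit can be exponential in $m$ when $h$ is small. If $h\ge\delta n$ for a fixed
$\delta>0$, then, taking $m\le n$ without loss of generality,
\[
  L\le\frac2\delta\Bigl(\frac{12}\delta\Bigr)^{\lceil1/\delta\rceil}(g+\ell).
\]
In particular, for any fixed fraction of crash faults below one half, a deposit of
$O(g+\ell)$ suffices, independently of $n$ and $k$.

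\subsection{Rotating the reward}
\label{sec:rotate}

When $2b+2>c$, Byzantine players can fill either the fined or the rewarded ranks among the
culprits, and the argument above fails. Our second protocol gives each possible group of
baiters a stage of its own. It needs $m+b<c$ and uses $\binom nm$ stages, so it is efficient
only for small $m$.

\paragraph*{The protocol}
Set $R=2(g+\ell)$ and $L=2nR$, and list the $m$-element subsets of $N$ as $W_1,\dots,W_M$.
There are $M$ stages. A player enters stage $1$ with its predecision, enters stage $s+1$ with
its output from stage $s$, and decides its output from stage $M$.

A stage is \emph{split} if the correct players eventually hold at least $n-t$ of its votes
for each value. If no stage is split, then $\pi=0$. Otherwise, let $s$ be the last split stage,
and let $C$ be the set of players whose votes for both values in stage $s$ reach the correct
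players. The members of $W_s$ receive $R$, the members of $C\setminus W_s$ pay $L$, and all
other payments are $0$.

\begin{thm}
\label{thm:rotate}
If $m+b<n-2t$ and $k+b+2t<n+m$, then this protocol is $(k,t,b,m)$-robust.
\end{thm}

\begin{proof}
When payments are made, at least $c-m\ge b+1$ players pay, and all of them voted twice in one
stage. This gives (P1) and (P2), and shows that some member of $K$ pays. By induction on the
stages, Lemma~\ref{lem:stage}(a) shows that we have a consensus protocol and that no stage is
split when $K$ follows it. So $u_i(\vec\sigma_K)=0$.

Fix $K$, an environment and a profitable $\vec\phi_K$. Let $p$ be the probability of a
disagreement. Let $Z$ be the event that there is no disagreement and some stage is split. On
$Z$, the total payoff of $K$ is at most $mR-L\le-nR$. As in~\eqref{eq:gamma0}, we get
$\Pr[Z]<gp/R\le p/2$. In particular $p>0$, so $|K|+b\ge c$ by Lemma~\ref{lem:stage}(b,c). With
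the hypotheses, this gives $1\le m<|K|$.

Choose any $s$ with $W_s\subseteq K$. Each $i\in W_s$ plays $\phi_i$ until a move after which
it would have sent stage-$s$ confirmations for both values. In place of that move it reports
the votes of the two certificates to all, and then stays silent. We show that $W_s$ betrays
$\vec\phi_K$ in this way.

Since $|(K\cup B)\setminus W_s|\le k+b-m<c$, Lemma~\ref{lem:stage}(b,c) shows that honest
players do not output different values in stage $s$. Let $v$ be a value that no honest player
outputs there. If $s<M$, then no honest player votes for $v$ in stage $s+1$. As $k+b<n-t$,
that stage has no certificate for $v$, so no honest player outputs $v$ in it either. By
induction, no stage after $s$ is split and no honest player decides $v$. So there is no
disagreement. Moreover, if somebody reports, then $s$ is the last split stage, and each member
of $W_s$ has payoff at least $R-\ell$.

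Couple this run with the run under $\vec\phi_K$, as before, and let $Y$ be the change in the
payoff of $i\in W_s$. If nobody reports, then the runs are equal and $Y=0$. If the run under
$\vec\phi_K$ has a disagreement, then somebody reports and $Y\ge R-\ell-g=g+\ell$. On $Z$ we
have $Y\ge-\ell$, and in all other cases $Y\ge0$. Hence
$\mathbb E[Y]\ge p(g+\ell)-\ell p/2>0$.
\end{proof}

\section{Crash and Byzantine players in the presence of baiting}
\label{sec:bridge}

We now put the bounds together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $b=0$. The two conditions are necessary by Theorem~\ref{thm:imp} and
Corollary~\ref{cor:majority}, and sufficient by Theorem~\ref{thm:rank}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Necessity is Theorem~\ref{thm:imp}. Robustness is preserved when $m$ grows, so it suffices to
give a protocol for $m=\max(0,\,k+b-c+1)$. By~\eqref{eq:range}, either $c\ge2b+2$ or
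$k\le2(c-b-1)$. In the first case Theorem~\ref{thm:rank} applies. In the second,
$m\le c-b-1$ and Theorem~\ref{thm:rotate} applies.
\end{proof}

Condition~\eqref{eq:range} covers the parameters mentioned in Section~\ref{sec:related}. If
$n=5t+1$, then $c=3t+1\ge2b+2$. If $t=\lceil n/3\rceil-1$ and $n>\frac32k+3b$, then
$k+2b\le\lceil2n/3\rceil-1\le2(c-1)$, as one checks for $n=3t+1$, $3t+2$ and $3t+3$.

In~\cite{RG21}, one Byzantine player is traded for one crash player and one rational player.
At the level of solvability, this trade preserves the number of baiters. With baiting,
however, it cannot always be reversed.

\begin{cor}
\label{cor:bridge}
Let $k,t\ge1$ and $k+2t<n$.
\begin{enumerate}
\item[(a)] If a $(k,t,m)$-Byzantine-robust consensus protocol exists, then so does a
$(k+t,t,m)$-crash-robust one.
\item[(b)] The converse holds if $n-3t-1\ge\min(t+1,k/2)$, and in particular if $n\ge4t+2$.
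\item[(c)] The converse fails if $n\le3t$ and $m>k+3t-n$.
\end{enumerate}
\end{cor}

\begin{proof}
The hypotheses give $n\ge2t+2$. By Theorem~\ref{thm:main}, a $(k+t,t,m)$-crash-robust protocol
therefore exists if and only if $k+3t<n+m$. Parts (a) and (b) now follow from
Theorem~\ref{thm:mixed} with $b=t$. In (c) the crash-robust protocol exists, whereas no
partially synchronous consensus protocol tolerates $t\ge n/3$ Byzantine players, even with
signatures~\cite{DLS88}.
\end{proof}

An instance of (c) is $n=6$, $t=2$, $k=1$ and $m=2$. So some restriction on baiting is needed
in the passage from crash to Byzantine faults.

\section{Conclusion \& Future Work}
\label{sec:con}

We replaced the exception in the impossibility theorem of~\cite{RG21} by an exact condition.
In the model of Section~\ref{sec:model}, with $k,t\ge1$ and $k+t<n$, crash-robust consensus
with $m$ baiters is solvable precisely when $n>\max(k+2t-m,\,2t+1)$. Within the
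range~\eqref{eq:range}, turning a crash fault into a Byzantine fault costs as much as adding
one rational player.

Three questions remain. First, for $b>0$ and $n>2t+b$ we do not know whether the lower bound
is attained outside~\eqref{eq:range}. Second, our attack needs a scheduler that recognizes
the baiters, and fewer baiters may suffice against one that sees only the pattern of traffic.
Third, our protocols need payments to be settled even if the coalition stalls after a
betrayal. We leave open the threshold when payments also require a decision.

\end{document}
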